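# A Short Convergence Proof for Second-Order Tâtonnement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He, Jiang and Ye (2025) proposed two decentralized interior-point methods for Fisher markets with additively homogeneous utilities. They stated a linear rate for the first and a global superlinear rate for the second. We derive both rates from one inequality, found by differentiating a player's demand twice along a line. For the barrier method, this inequality permits a neighborhood of the central path whose width is independent of the accuracy $\epsilon$. This removes a hidden factor of order $1/\epsilon$ from the bound $O(\sqrt n\log(\mu_0/\epsilon))$. For the path-following method, a direct descent argument gives the superlinear bound at every iteration, under fewer conditions on the parameters. Both proofs allow heterogeneous players and inexact Hessians.

## 1. Introduction

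Consider a Fisher market with $n$ divisible goods in unit supply and $m$ players. Player $i$ has a budget $w_i>0$ and an additively homogeneous utility

$$u_i(x)=\Big(\sum_{j:\,c_{ij}>0}c_{ij}x_j^{r_i}\Big)^{k_i},\qquad c_{ij}\ge0,\quad r_i<1,\quad k_ir_i>0 .$$

Every player values some good, and every good is valued by some player. At prices $p>0$, let $x_i(p)$ be the best bundle that player $i$ can afford. The vector $p$ is an *$\epsilon$-approximate equilibrium* if

$$\Big\|\mathbf 1-\sum_i x_i(p)\Big\|_\infty\le\epsilon .\tag{1.1}$$

A second-order tâtonnement seeks such a vector by Newton steps in the space of prices. We ask how many steps it needs.

### 1.1. Related work and motivation

For CES utilities, classical tâtonnement is a first-order method for a convex potential (Cheung et al. 2013). Zhang et al. (2025), henceforth ZHJY, observed that the Hessian of this potential can be assembled from the players' bids. They designed two methods on this basis, LogBar and PathFol. Their main convergence results are their Theorems 5.1 and 5.2.

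Their analysis bounds third derivatives in the space of allocations and transfers the bounds to prices by conjugate duality. It then uses a polarization theorem for trilinear forms and a separate self-concordance estimate. For LogBar, the resulting bound on the Newton remainder has order $\|d\|^2$, where $d$ is the relative price change. This bound does not decrease with the barrier parameter, so the neighborhood must have width $O(\epsilon)$.

The classical remedy is to bound the remainder by the Hessian's own quadratic form. This is the scaled Lipschitz condition of Zhu (1992) and Kortanek and Zhu (1993), used in an $\ell_1$ form by Andersen and Ye (1999). Related conditions are compatibility with a barrier (Nesterov and Nemirovskii 1994, den Hertog et al. 1995) and the $\ell_\infty$ Hessian stability used in matrix scaling (Cohen et al. 2017, Allen-Zhu et al. 2017). PathFol and its original analysis are adapted from Dvurechensky and Nesterov (2024).

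### 1.2. Contributions

We make two simplifications.

1. A mean–variance computation (Lemma 3.1) replaces the calculus described above. It gives both the classical scaled Lipschitz condition and the Hessian stability needed for PathFol.
2. We split the progress of PathFol into the progress of one Newton step and a linear term. The earlier proofs need a lower bound on the Newton decrement and an extra logarithmic inequality among the parameters. This argument needs neither.

The algorithms are those of ZHJY. The recentering identity (B.1) is standard and also appears in their proof. The form of the descent inequality (B.4), and its use to obtain a superlinear rate, come from Dvurechensky and Nesterov. We finish with the same averaging step as ZHJY.

The printed statements of both theorems need corrections, which Remarks 1 and 2 justify by examples. We do not revisit the construction of approximate Hessians or the extensions to other markets.

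### 1.3. Organization

Section 2 describes the potential and the methods. Section 3 states the derivative estimates, and Section 4 states the convergence theorems. The proofs are in the appendices.

## 2. Preliminaries and Overview of the Methods

We write $P=\operatorname{diag}(p)$, $W=\sum_iw_i$ and $[s]_+=\max\{s,0\}$. Unmarked norms are Euclidean or spectral. For $A\succ0$, let $\|q\|_A=(q^\top Aq)^{1/2}$ and $\|g\|_A^*=(g^\top A^{-1}g)^{1/2}$.

### 2.1. Best responses and the potential

Let $e_i=1/(1-r_i)>0$ be the elasticity of player $i$, and let $a_{ij}=c_{ij}^{e_i}/\sum_l c_{il}^{e_i}$. The utility $u_i$ is an increasing function of a CES utility. Its first-order conditions and the budget equation give

$$x_{ij}(p)=\frac{w_ia_{ij}p_j^{-e_i}}{Z_i(p)},\qquad Z_i(p)=\sum_l a_{il}p_l^{1-e_i}.\tag{2.1}$$

Define

$$\varphi_i=-\frac{w_i}{1-e_i}\log Z_i,\qquad \varphi(p)=\langle\mathbf 1,p\rangle+\sum_i\varphi_i(p),\qquad H(p)=P\nabla^2\varphi(p)P .$$

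Then $\nabla\varphi_i=-x_i$. Thus $\varphi$ is the potential of ZHJY up to a constant, and (1.1) reads $\|\nabla\varphi(p)\|_\infty\le\epsilon$.

The power mean $Z_i^{1/(1-e_i)}$ is at most $\langle\mathbf 1,p\rangle$. Hence $\varphi(p)\ge\langle\mathbf 1,p\rangle-W\log\langle\mathbf 1,p\rangle$, and $\varphi^*=\inf\varphi$ is finite. We use the constants

$$L_i=\max\{1,e_i\},\qquad L=\max_iL_i,\qquad T=\sum_iw_i\max\{6e_i^2,2\}\ \ge\ 2\sum_iw_iL_i^2 .$$

Here $T$ is the constant $T_\varphi$ of ZHJY.

### 2.2. The interior-point methods

Both methods use symmetric approximations $\widetilde H_k$ of $H(p_k)$.

**LogBar.** For $Q\in(0,\frac12)$, put

$$\mathcal N(\mu,Q)=\{p>0:\|P\nabla\varphi(p)-\mu\mathbf 1\|\le Q\mu\},\qquad \sigma=\frac{Q+\sqrt n}{2Q+\sqrt n}.$$

Start from $p_0\in\mathcal N(\mu_0,Q)$ and iterate

$$\mu_{k+1}=\sigma\mu_k,\qquad (\widetilde H_k+\mu_{k+1}I)d_k=\mu_{k+1}\mathbf 1-P_k\nabla\varphi(p_k),\qquad p_{k+1}=p_k+P_kd_k .$$

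One may take $p_0=\mu_0\mathbf 1$ with $\mu_0\ge W/Q$. The residual is then the negative of the spending vector, whose $\ell_1$ norm is $W$.

**PathFol.** Fix $C,\gamma>0$ and $p_0>0$ with $g=\nabla\varphi(p_0)\ne0$. Put

$$\psi_t(p)=\varphi(p)-t\langle g,p\rangle,\qquad G_k=P_k^{-1}\widetilde H_kP_k^{-1}.$$

Start from $t_0=1$ and iterate

$$t_{k+1}=\Big[t_k-\frac{\gamma}{C\|g\|^*_{G_k}}\Big]_+,\qquad p_{k+1}=p_k-G_k^{-1}\nabla\psi_{t_{k+1}}(p_k).$$

## 3. Best Responses and Scaled Lipschitz Continuity

### 3.1. One derivative estimate

The bidding vector $b_i=Px_i(p)/w_i$ is a probability distribution on the goods. Let $\mathbb E_i$ and $\operatorname{Var}_i$ denote mean and variance under it.

**Lemma 3.1.** *For $p>0$, $q\in\mathbb R^n$ and $d=P^{-1}q$,*

$$\nabla^2\varphi_i(p)[q,q]=w_i\big((\mathbb E_id)^2+e_i\operatorname{Var}_id\big),\tag{3.1}$$

$$\big\|P\nabla^3\varphi_i(p)[q,q]\big\|_1\le2L_i\,\nabla^2\varphi_i(p)[q,q].\tag{3.2}$$

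In particular,

$$w_i\min\{1,e_i\}\,\mathbb E_i[d^2]\le\nabla^2\varphi_i(p)[q,q]\le w_iL_i\|d\|_\infty^2 .\tag{3.3}$$

Every good receives a positive bid, so $\nabla^2\varphi\succ0$. Integrating (3.2) gives the two estimates used in the analysis.

**Corollary 3.1.** *Let $q=Pd$ with $\rho=\|d\|_\infty<1$. Then*

$$(1-\rho)^{2L}\nabla^2\varphi(p)\preceq\nabla^2\varphi(p+q)\preceq(1-\rho)^{-2L}\nabla^2\varphi(p).\tag{3.4}$$

*The remainder $R=P\big(\nabla\varphi(p+q)-\nabla\varphi(p)\big)-H(p)d$ satisfies*

$$\|R\|_1\le\min\Big\{\frac{L\,d^\top H(p)d}{(1-\rho)^{2L+1}},\ \frac{T\rho^2}{2(1-\rho)^3}\Big\}.\tag{3.5}$$

The first bound in (3.5) gives the linear rate. The second serves only to cover every parameter choice allowed by ZHJY.

### 3.2. Active-set boundedness and Hessian stability

Call $\varphi$ *$C$-stable at $p$* if, whenever $\eta=C\|q\|_{\nabla^2\varphi(p)}<1$, we have $p+q>0$ and

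$$(1-\eta)\nabla^2\varphi(p)\preceq\nabla^2\varphi(p+q)\preceq(1-\eta)^{-1}\nabla^2\varphi(p).\tag{3.6}$$

For PathFol, ZHJY assume that positive bids are bounded away from zero, and they use this through a self-concordance constant $C_\varphi$. Either form of the hypothesis gives stability.

**Corollary 3.2.** *The potential is $C$-stable at $p$ in each of the following cases.*

*(i) For every $i$, the positive entries of $b_i(p)$ are at least $1/\kappa_i$, and $C\ge2L/\sqrt h$, where $h=\min_i w_i\min\{1,e_i\}/\kappa_i$. In this case also $H(p)\succeq hI$.*

*(ii) The potential is self-concordant on the open orthant, with $|\nabla^3\varphi[q,q,q]|\le C\,(\nabla^2\varphi[q,q])^{3/2}$.*

The normalization in (ii) is that of ZHJY, Corollary 3.2.

## 4. Convergence Analysis

### 4.1. The barrier method

**Lemma 4.1 (Recentering).** *Let $v=P\nabla\varphi(p)-\mu\mathbf 1$ satisfy $\|v\|\le2Q\mu$. Suppose that $\widetilde H\succeq0$, that $\|\widetilde H-H(p)\|\le\mu/16$, and that*

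$$14LQ\le1\qquad\text{or}\qquad14Q+4TQ/\mu\le1 .$$

*If $(\widetilde H+\mu I)d=-v$, then $p+Pd\in\mathcal N(\mu,Q)$.*

To state the rate, define

$$K(s)=\Big\lceil\Big(2+\frac{\sqrt n}{Q}\Big)\Big[\log\frac{2\mu_0}{s}\Big]_+\Big\rceil,\qquad \underline p=2W\min_{a_{ij}>0}\Big(\frac{w_ia_{ij}}{2W}\Big)^{\max\{1,1/e_i\}}.$$

The number $\underline p\in(0,W]$ depends only on the market.

**Theorem 4.1 (Convergence rate of LogBar).** *Suppose that $\widetilde H_k\succeq0$ and $\|\widetilde H_k-H(p_k)\|\le\mu_{k+1}/16$ at each iteration.*

*(a) Let $Q\le1/(14L)$ and $0<\epsilon\le1$. Then $p_k$ is an $\epsilon$-approximate equilibrium for every $k\ge K(\epsilon\underline p)$. For $Q=1/(14L)$, the number of Newton steps is therefore*

$$O\Big(L\sqrt n\,\log\frac{\mu_0}{\epsilon\,\underline p}\Big).$$

*(b) Let $Q\le\epsilon/\big(14\epsilon+4T(\sqrt n+1)\big)$, as in ZHJY. If $\epsilon\le\min\{1,w_1,\dots,w_m\}$, then (a) applies. For arbitrary $\epsilon>0$, some $k\le K(\epsilon)$ satisfies $\|P_k\nabla\varphi(p_k)\|_\infty\le\epsilon$.*

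*If the condition on $\widetilde H_k$ fails with probability at most $\xi$ per iteration, each conclusion about the first $K$ steps holds with probability at least $1-K\xi$.*

Assumption 3 of ZHJY allows any prescribed Hessian accuracy, so it supplies ours. The last sentence of the theorem covers their diagonal-plus-rank-one approximation. The scaled estimate in (b) is the quantitative conclusion reached in their proof. The lower bound $\underline p$ on prices is what converts a scaled estimate into (1.1).

**Remark 1.** Theorem 5.1 of ZHJY displays neither the factor $1/Q$ nor a price scale. Both are necessary.

Let $m=n$, let player $j$ value only good $j$, and take $r_j<0$ and $Q\le1/14$. The iterates stay in $\mathcal N(\mu_k,Q)$, where $p_j-w_j\ge(1-Q)\mu_k$. For $\epsilon\le1/2$, condition (1.1) forces $p_j-w_j\le2\epsilon w_j$. Since $\sigma\ge\exp(-Q/\sqrt n)$, reaching (1.1) requires

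$$k\ge\frac{\sqrt n}{Q}\log\frac{\mu_0}{3\epsilon\min_jw_j}.$$

With $Q=O(\epsilon)$, as in (b), the count is at least of order $1/\epsilon$. The choice $Q=1/(14L)$ attains the logarithmic dependence on $\epsilon$ that ZHJY announced.

### 4.2. The path-following method

Choose $\beta,\gamma>0$ and $\delta\ge0$ such that

$$\gamma>2\beta,\qquad\nu:=\beta+\gamma<1,\qquad\frac{\nu^2}{(1-\nu)^2}+\frac{\delta\nu}{1-\nu}\le\beta .\tag{4.1}$$

For example, take $(\beta,\gamma,\delta)=(0.01,0.04,10^{-3})$. ZHJY impose the last inequality with the larger number $\nu\sqrt{1+\delta}<1$ in place of $\nu$, along with further conditions. Their choices therefore satisfy (4.1).

As in their analysis, $\delta$ measures the relative error of the Hessian:

$$H(p_k)\preceq\widetilde H_k\preceq(1+\delta)H(p_k).\tag{4.2}$$

In case (i) of Corollary 3.2, this follows from the absolute bound $0\preceq\widetilde H_k-H(p_k)\preceq\delta hI$.

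**Theorem 4.2 (Convergence rate of PathFol).** *Assume (4.1) and (4.2), and let $\varphi$ be $C$-stable at each iterate. Then, for all $k\ge1$,*

$$t_k\le\left[1-\frac{\gamma(\gamma-2\beta)\,k}{2C^2\big(\varphi(p_0)-\varphi^*\big)}\right]_+^{\,k}.\tag{4.3}$$

*Once $t_k=0$, the decrement $\lambda_k=C\|\nabla\varphi(p_k)\|^*_{G_k}$ satisfies*

$$\lambda_k<\tfrac19,\qquad\lambda_{k+1}\le2\lambda_k\max\{\lambda_k,\delta\}.$$

Thus $t_k$ decreases superlinearly and reaches zero after finitely many steps. The decrement then falls quadratically until it reaches the level $\delta$.

**Remark 2.** Theorem 5.2 of ZHJY prints $k+1$ in both places on the right of (4.3), with no positive part. Their proof bounds $t_{k+1}$ by that expression, which agrees with (4.3).

The printed index cannot be kept. Take $\varphi(p)=p-\log p$, $C=2$, $p_0=1.025$ and $(\beta,\gamma,\delta)=(0.01,0.04,0)$. Then $t_1=0.2$, whereas the printed bound is below $0.13$. The positive part is needed because the base eventually becomes negative.

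## 5. Conclusion

Both rates follow from inequality (3.2), which bounds the second derivative of demand by the curvature of the potential. The constant in that inequality depends only on the elasticity of the player. The rest of each proof is an estimate for one Newton step and an induction.

## Appendix A. Proofs of the Derivative Estimates

### A.1. Proof of Lemma 3.1

Drop the index $i$, and let a prime denote differentiation along the line $p+sq$. Put

$$\bar d=\mathbb Ed=\langle x,q\rangle/w,\qquad V=\operatorname{Var}d,\qquad\omega=\bar d^{\,2}+eV .$$

Since $(\log Z)'=(1-e)\bar d$, formula (2.1) gives

$$x_j'=-x_jz_j,\qquad z_j=ed_j+(1-e)\bar d .$$

Hence $-\langle x',q\rangle=w\,\mathbb E[dz]=w\omega$. This proves (3.1) and shows that $\bar d\,'=-\omega$. Since $d_j'=-d_j^2$, a second differentiation gives

$$x_j''=x_j\big(z_j^2+ed_j^2+(1-e)\omega\big).$$

Now $\mathbb E[z^2]+e\,\mathbb E[d^2]=(\bar d^{\,2}+e^2V)+e(\bar d^{\,2}+V)=(1+e)\omega$. Therefore

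$$\sum_jp_j|x_j''|\le\big(1+e+|1-e|\big)w\omega=2\max\{1,e\}\,w\omega ,$$

which is (3.2). ∎

### A.2. Proof of Corollary 3.1

Sum (3.2) over the players and use (3.3). At every $p>0$ and for every $y$,

$$\|P\nabla^3\varphi(p)[y,y]\|_1\le\min\big\{2L\,\nabla^2\varphi(p)[y,y],\ T\|P^{-1}y\|_\infty^2\big\}.\tag{A.1}$$

Let $p_s=p+sq$ for $s\in[0,1]$. Then $p_s\ge(1-s\rho)p$, so $\|P_s^{-1}q\|_\infty\le\rho/(1-s\rho)$. For $y\ne0$, Hölder's inequality and (A.1) give

$$\Big|\frac{\mathrm d}{\mathrm ds}\log\nabla^2\varphi(p_s)[y,y]\Big|\le\frac{2L\rho}{1-s\rho}.$$

Integration yields (3.4). By Taylor's formula,

$$\|R\|_1\le\frac1{1-\rho}\int_0^1(1-s)\,\big\|P_s\nabla^3\varphi(p_s)[q,q]\big\|_1\,\mathrm ds .$$

By (A.1) and (3.4), the norm in the integral is at most $2L(1-\rho)^{-2L}d^\top H(p)d$. It is also at most $T\rho^2/(1-\rho)^2$. This proves (3.5). ∎

### A.3. Proof of Corollary 3.2

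(i) Every good is valued by some player, so summing the lower bound in (3.3) gives $H(p)\succeq hI$. With $q=Pd$ and $\rho=\|d\|_\infty$, we get $2L\rho\le C\sqrt h\,\|d\|\le\eta<1$. Thus $p+q>0$. Now (3.6) follows from (3.4) and $(1-\rho)^{2L}\ge1-2L\rho$.

(ii) We use the basic property of self-concordant functions (Nesterov and Nemirovskii 1994, Theorem 2.1.1). In this normalization it says that, if $\eta<2$, then $p+q$ is in the domain and $\nabla^2\varphi(p+q)$ lies between $(1-\eta/2)^{2}\nabla^2\varphi(p)$ and $(1-\eta/2)^{-2}\nabla^2\varphi(p)$. Finally, $(1-\eta/2)^2\ge1-\eta$. ∎

## Appendix B. Proofs of the Convergence Rates

### B.1. Proof of Lemma 4.1

Write $H=H(p)$. Either hypothesis gives $Q\le1/14$. The matrix $\widetilde H+\mu I$ dominates both $\mu I$ and $H$, so

$$\|d\|\le2Q,\qquad d^\top Hd\le-\langle v,d\rangle\le4Q^2\mu .$$

In particular, $p_+=p+Pd>0$.

We claim that the remainder in (3.5) satisfies $\|R\|\le Q\mu/2$. If $14LQ\le1$, then $(1-2Q)^{2L+1}\ge1-6LQ\ge4/7$, and so $\|R\|\le7LQ^2\mu\le Q\mu/2$. Under the other hypothesis,

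$$\|R\|\le\frac{2TQ^2}{(1-2Q)^3}\le\frac{1-14Q}{(1-2Q)^3}\cdot\frac{Q\mu}2\le\frac{Q\mu}2 .$$

The Newton equation gives $P\nabla\varphi(p_+)=\mu(\mathbf 1-d)+(H-\widetilde H)d+R$. Multiplying by $I+D$, where $D=\operatorname{diag}(d)$, we obtain

$$P_+\nabla\varphi(p_+)-\mu\mathbf 1=(I+D)\big((H-\widetilde H)d+R\big)-\mu Dd .\tag{B.1}$$

The right side has norm at most $\frac87\big(\frac18+\frac12\big)Q\mu+4Q^2\mu\le\frac57Q\mu+\frac27Q\mu=Q\mu$. ∎

### B.2. Proof of Theorem 4.1

If $p\in\mathcal N(\mu,Q)$, then

$$\|P\nabla\varphi(p)-\sigma\mu\mathbf 1\|\le\big(Q+(1-\sigma)\sqrt n\big)\mu=2Q\sigma\mu .$$

By induction, $p_k\in\mathcal N(\mu_k,Q)$ as long as one of the two conditions on $Q$ in Lemma 4.1 holds at $\mu_1,\dots,\mu_k$. Every $p\in\mathcal N(\mu,Q)$ satisfies

$$0<p_j\Big(1-\sum_ix_{ij}(p)\Big)\le(1+Q)\mu\le2\mu\qquad\text{for all }j.\tag{B.2}$$

Also $1-\sigma=(2+\sqrt n/Q)^{-1}$, so $2\mu_k\le s$ whenever $k\ge K(s)$.

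(a) The first condition of Lemma 4.1 holds throughout. Let $k\ge K(\epsilon\underline p)$ and $p=p_k$. Then $2\mu_k\le\epsilon\underline p\le W$. Spending on any good is at most $W$, so (B.2) shows that every price is at most $2W$.

Let $j$ be a cheapest good, and let $i$ be a player who values it. If $e_i>1$, then $Z_i\le p_j^{1-e_i}$. If $e_i<1$, then $Z_i\le(2W)^{1-e_i}$. In both cases, (B.2) and (2.1) give

$$1>x_{ij}(p)\ge\frac{w_ia_{ij}}{2W}\Big(\frac{2W}{p_j}\Big)^{\min\{1,e_i\}}.$$

Hence every price is at least $\underline p$. Dividing (B.2) by the price gives $\|\nabla\varphi(p)\|_\infty\le2\mu_k/\underline p\le\epsilon$.

(b) If $\epsilon\le\min_iw_i$, then $T\ge2L\epsilon$, and so $Q\le1/(16L)$. This proves the first assertion.

For arbitrary $\epsilon$, let $k\le K(\epsilon)$ be the first index with $(1+Q)\mu_k\le\epsilon$. For $1\le l\le k$,

$$\mu_l>\frac{\sigma\epsilon}{1+Q}\ge\frac{\epsilon}{1+2Q}\ge\frac{\epsilon}{1+\sqrt n}.$$

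The bound on $Q$ therefore gives $14Q+4TQ/\mu_l\le1$. Thus $p_k\in\mathcal N(\mu_k,Q)$, and (B.2) gives the scaled estimate.

The probability statement follows from the union bound. ∎

### B.3. Proof of Theorem 4.2

Multiplying $\varphi$ and every $G_k$ by $C^2$ and replacing $C$ by $1$ preserves the iterates and the stability hypothesis. So assume $C=1$. Put

$$\alpha=\frac{\gamma(\gamma-2\beta)}2,\qquad\zeta=\frac{\nu^2}{2(1-\nu)^2}.$$

The last condition in (4.1) reads $2\zeta+\delta\nu/(1-\nu)\le\beta$.

**One Newton step.** Fix $k$, and write

$$\psi=\psi_{t_{k+1}},\qquad A=\nabla^2\varphi(p_k),\qquad q=p_{k+1}-p_k,\qquad\lambda=\|\nabla\psi(p_k)\|_{G_k}^*=\|q\|_{G_k}.$$

Suppose that $\lambda\le\nu$. By (4.2), $A\preceq G_k\preceq(1+\delta)A$, so $\|q\|_A\le\lambda$. Stability gives $p_{k+1}>0$ and, for $s\in[0,1]$,

$$\pm\big(\nabla^2\varphi(p_k+sq)-A\big)\preceq\frac{s\lambda}{1-\lambda}A .$$

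Consequently, the vector

$$\nabla\psi(p_{k+1})=\int_0^1\big(\nabla^2\varphi(p_k+sq)-A\big)q\,\mathrm ds+(A-G_k)q$$

has $\|\cdot\|_A^*$ norm at most $\lambda^2/(2(1-\lambda))+\delta\lambda$. Since $G_{k+1}\succeq(1-\lambda)A\succeq(1-\lambda)^2A$,

$$\|\nabla\psi(p_{k+1})\|_{G_{k+1}}^*\le\frac{\lambda^2}{2(1-\lambda)^2}+\frac{\delta\lambda}{1-\lambda}\le\beta-\zeta .\tag{B.3}$$

**Centering.** Let $v_k=\nabla\psi_{t_k}(p_k)$ and $\tau_k=t_k-t_{k+1}$. Then

$$\nabla\psi(p_k)=v_k+\tau_kg,\qquad\tau_k\|g\|_{G_k}^*\le\gamma .$$

If $\|v_k\|_{G_k}^*\le\beta-\zeta$, then $\lambda\le\nu$, and (B.3) gives the same bound for $v_{k+1}$. Since $v_0=0$, this bound holds for all $k$.

**Descent.** Suppose that $t_{k+1}>0$. Then $\tau_k\|g\|_{G_k}^*=\gamma$, so $\lambda-\zeta\ge\gamma-\beta>0$. Along the step the Hessian is at most $A/(1-\lambda)$. Taylor's formula and $\zeta\le\beta$ give

$$\psi(p_k)-\psi(p_{k+1})\ge\lambda^2-\frac{\lambda^2}{2(1-\lambda)}\ge\frac{\lambda^2}2-\lambda\zeta=\frac{(\lambda-\zeta)^2-\zeta^2}2\ge\frac{(\gamma-\beta)^2-\beta^2}2=\alpha .$$

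By the Cauchy–Schwarz inequality,

$$\langle g,p_k-p_{k+1}\rangle=g^\top G_k^{-1}(\tau_kg+v_k)\ge(\gamma-\beta)\|g\|_{G_k}^*=\frac{\gamma(\gamma-\beta)}{\tau_k}\ge\frac\alpha{\tau_k}.$$

Since $\varphi=\psi+t_{k+1}\langle g,\cdot\rangle$, these two estimates combine to give

$$\varphi(p_k)-\varphi(p_{k+1})\ge\alpha+\frac{\alpha t_{k+1}}{\tau_k}=\frac{\alpha t_k}{\tau_k}.\tag{B.4}$$

**The rate.** If $t_k=0$, then (4.3) is trivial. Otherwise, put $\theta_l=\tau_l/t_l\in(0,1)$ for $0\le l<k$, and let $\Delta=\varphi(p_0)-\varphi^*$. Summing (B.4) gives $\sum_l1/\theta_l\le\Delta/\alpha$. By Cauchy–Schwarz, $\sum_l\theta_l\ge\alpha k^2/\Delta$. The arithmetic–geometric mean inequality now yields

$$0<t_k^{1/k}=\prod_{l<k}(1-\theta_l)^{1/k}\le1-\frac1k\sum_{l<k}\theta_l\le1-\frac{\alpha k}\Delta .$$

Undoing the scaling gives (4.3).

Finally, (4.1) gives $\beta\ge\nu^2>9\beta^2$, so $\beta<1/9$. Once $t_k=0$, we have $\lambda=\lambda_k=\|v_k\|_{G_k}^*<1/9$. The first inequality in (B.3) then gives

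$$\lambda_{k+1}\le\tfrac{81}{128}\lambda_k^2+\tfrac98\,\delta\lambda_k\le2\lambda_k\max\{\lambda_k,\delta\}.\qquad∎$$
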